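# The Price of Symmetry in Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal quantizer for a symmetric source need not be symmetric. We ask how much is lost by requiring it to be. At fixed rate, we prove that symmetry at most doubles the $L^r$ error, for every norm, dimension, number of codewords and $r\ge1$. The factor 2 is best possible for absolute error, and in the limit $r\to\infty$. For squared Euclidean error, the worst-case ratio of distortions lies between 2 and 2.41 whenever there are at least two codewords. It is exactly 2 for scalar sources, and for two or three codewords in any dimension. At variable rate, for a source with no atom at the origin, a quantizer with no cell containing an antipodal pair can be made symmetric at a Lagrangian cost of half a nat. This constant is best possible for squared error when the dimension is unrestricted.

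## 1 Introduction

A source $X$ in $\mathbf R^n$ is *symmetric* if $X$ and $-X$ have the same distribution, and a codebook $S$ is symmetric if $S=-S$. Symmetric codebooks are the natural choice for such sources, and they need half the storage.

Sometimes this choice costs nothing. Kieffer's uniqueness theorem [Kie83] implies this for log-concave scalar densities, and Magnani, Ghosh and Gray [MGG05] prove it for one-bit quantizers of log-concave ellipsoidal sources. But [MGG05] opens with an example of Abaya and Wise [AW82] in which symmetry raises the distortion from 2.61 to 2.74. How large can this loss be, and does it grow with the dimension or the rate?

It can be much more than five percent. Reweighting a three-point example from [BW22], let

$$P(X=1)=P(X=-1)=p,\qquad P(X=0)=1-2p .$$

The codebook $\{0,1\}$ has mean squared error $p$. The best symmetric pair has $2p-4p^2$, almost twice as much when $p$ is small.

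For an upper bound, one would like to replace a codebook $C$ by $C\cup -C$, but this costs an extra bit. Recovering the bit is a rounding problem. Once $x$ and $-x$ are identified, each source point is served half by each of two codewords, as in a half-integral solution of the clustering linear program [CGTS02].

For arbitrary fractional solutions, the known factors include 2 for absolute error and $11/3$ and $3+\ln2$ for squared Euclidean error [BGH+26, ACC+26]. These control the number of centers only in expectation or in a Lagrangian sense. Their versions with an exact budget compare against the integral optimum, so they do not bound our loss. With an exact budget, the factor 3 is known for absolute error [ARS03]. We use the half-integral structure to obtain 2 and 2.41 with no extra codeword. We know of no earlier work that bounds the cost of symmetry itself.

Section 2 treats fixed rate quantizers. It leaves open the exact squared-error constant for four or more codewords in dimension at least two. Section 3 treats the variable-rate objective of [MGG05].

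## 2 Fixed rate symmetric quantizers

Fix a norm on $\mathbf R^n$ and $1\le r<\infty$. Let $X$ be symmetric, with $E\|X\|^r<\infty$. The distortion of a codebook is $D(C)=E\,\mathrm{dist}(X,C)^r$. Let $D^*(k)$ be its infimum over codebooks with at most $k$ points, and $D^s(k)$ the infimum over the symmetric ones.

We first prove a bound for all norms, and then improve it for squared Euclidean error. Both proofs build a codeword from a randomly sampled source point, a standard device in clustering [IKI94]. Here the sample is reflected through the midpoint of its two representatives.

**Theorem 1.** *For every norm, every $r\ge1$, every $k$, and every symmetric source with finite $r$th moment,*
$$D^s(k)^{1/r}\le 2\,D^*(k)^{1/r}.$$

*Proof.* Let $C=\{c_1,\dots,c_k\}$, and let $I(x)$ be the smallest index of a codeword nearest to $x$. Put
$$a(x)=x-c_{I(x)},\qquad b(x)=\|a(x)\|^r+\|a(-x)\|^r .$$
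Then $Eb(X)=2D(C)$. We construct a symmetric $S$ with $|S|\le k$ and $D(S)\le2^{r-1}Eb(X)$.

Call $x$ a *loop* if $I(x)=I(-x)$, and let $v=I(0)$. We begin with a codebook $S_0$ and a symmetric set $\Omega$ of points still to be served.

- If $k$ is odd, $S_0=\{0\}$, and $\Omega$ is the set of non-loops.
- If $k$ is even, $S_0=\{\pm c_v\}$, and $\Omega$ is the set of non-loops with $I(x)\ne v$ and $I(-x)\ne v$.

For a loop $x$ with index $i$, both $\|x\|$ and $\|c_i\|$ are at most $(\|a(x)\|+\|a(-x)\|)/2$. Also $\|c_v\|\le\|c_i\|$. It follows that $\mathrm{dist}(x,S_0)^r\le2^{r-1}b(x)$ for all $x\notin\Omega$.

For $y\in\Omega$ define
$$s(y)=c_{I(y)}-c_{I(-y)}-y ,$$
and note that $s(-y)=-s(y)$. Write $x\sim y$ if the sets $\{I(x),I(-x)\}$ and $\{I(y),I(-y)\}$ intersect. In that case
$$\mathrm{dist}(x,\pm s(y))^r+\mathrm{dist}(y,\pm s(x))^r\le2^{r-1}\big(b(x)+b(y)\big).\tag{1}$$
Indeed, both sides are even in $x$ and in $y$, so we may assume $I(x)=I(y)$. Then $x-s(y)=a(x)-a(-y)$ and $y-s(x)=a(y)-a(-x)$, which gives (1).

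Suppose $P(\Omega)>0$. Integrate (1) over the pairs $x\sim y$ in $\Omega\times\Omega$. Since $\sim$ is symmetric, some $y\in\Omega$ satisfies
$$\int_{x\in\Omega,\ x\sim y}\mathrm{dist}(x,\pm s(y))^r\,dP(x)\le2^{r-1}\int_{x\in\Omega,\ x\sim y}b(x)\,dP(x).$$
Add $\pm s(y)$ to the codebook, remove all $x\sim y$ from $\Omega$, and repeat until $P(\Omega)=0$.

Each step eliminates two indices. So there are at most $(k-1)/2$ steps for odd $k$, and at most $(k-2)/2$ for even $k$. In both cases $|S|\le k$. ■

**Theorem 2.** *For every norm, every $r\ge1$ and every $k\ge2$, the supremum of $D^s(k)/D^*(k)$ over symmetric sources is at least 2. In particular, it is exactly 2 when $r=1$.*

*Proof.* Let $\|u\|=1$. Put mass $p$ at each of $\pm(k-1)u$. Divide the remaining mass equally among the $k-1$ "heavy" points $-(k-2)u,\,-(k-4)u,\dots,(k-2)u$. The heavy points together with $(k-1)u$ show that $D^*(k)\le p$.

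Let $S$ be symmetric, with $|S|\le k$ and $D(S)\le2p$. Each heavy point has a codeword within distance $\eta=(2p(k-1)/(1-2p))^{1/r}$. For small $p$ these $k-1$ codewords are distinct, and they are at distance at least $1-\eta$ from $\pm(k-1)u$. A closer codeword and its negative would bring the total to $k+1$. Hence $D(S)\ge2p(1-\eta)^r$. Now let $p\to0$. ■

For the rest of this section the norm is Euclidean, written $|\cdot|$, and $r=2$. Theorem 1 then bounds the ratio of distortions by 4. The improvement comes from the following lemma.

**Lemma 1.** *Consider a simple graph on $m$ vertices. Each edge $ij$ carries a weight $w_{ij}=w_{ji}>0$ and vectors $x_{ij}=-x_{ji}$. Let*
$$B_i=\min_c\sum_jw_{ij}|x_{ij}-c|^2 .$$
*Let $T$ contain every vertex that lies on a triangle, and let $\gamma=10-4\sqrt6$. Then there is a set $S$ of at most $\lfloor m/2\rfloor$ pairs $\pm s$ such that*
$$\sum_{\text{edges }ij}w_{ij}\,\mathrm{dist}(x_{ij},S)^2\le\sum_iB_i+\gamma\sum_{i\in T}B_i .$$

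*Proof.* For an edge $e=ij$, form a weighted cluster from all the points $x_{il}$, and the points $-x_{jl}$ with $l\ne i$. It contains one representative of each edge meeting $i$ or $j$. Let $M_e$ be its weighted sum of squared distances from its mean.

Let $\Delta_l(e)\ge0$ be the decrease in $B_l$ when $i$, $j$ and their edges are deleted. Thus $\Delta_i(e)=B_i$ and $\Delta_j(e)=B_j$. We will prove that
$$\sum_ew_e\Big(\sum_l\Delta_l(e)+\gamma\sum_{l\in T}\Delta_l(e)-M_e\Big)\ge0.\tag{2}$$
If the graph has an edge, then some term of (2) is nonnegative. We take the mean of that cluster and its negative as codewords, delete $i$ and $j$, and finish by induction.

For a non-isolated vertex $i$, let $g_i$ be the weighted mean of the $x_{ij}$. Put
$$W_i=\sum_jw_{ij},\qquad W_{ij}=W_i-w_{ij},\qquad x_{ij}-g_i=W_{ij}z_{ij},\qquad \rho_{ij}=w_{ij}W_iW_{ij}|z_{ij}|^2 .$$
If $W_{ij}=0$ then $x_{ij}=g_i$, and we set $z_{ij}=0$.

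*Step 1: the cost of a cluster.* Abbreviate $w=w_{ij}$, $\alpha=W_{ij}$, $\beta=W_{ji}$, $z=z_{ij}$ and $z'=z_{ji}$. Measured from the point $s=g_i+\beta z'=-g_j-\alpha z$, the cluster costs
$$B_i+B_j+W_i\beta^2|z'|^2+W_j\alpha^2|z|^2-w|\alpha z-\beta z'|^2
=B_i+B_j+\alpha\beta\big(W_i|z|^2+W_j|z'|^2-w|z-z'|^2\big).$$
Its total weight is $N=\alpha+\beta+w$, and its weighted displacements from $s$ sum to $\alpha\beta(z-z')$. Moving $s$ to the mean therefore saves $\alpha^2\beta^2|z-z'|^2/N$. Since $wN+\alpha\beta=W_iW_j$,
$$wM_e=w(B_i+B_j)+W_{ji}\rho_{ij}+W_{ij}\rho_{ji}-\sigma_e,\qquad \sigma_e=w\alpha\beta\,\frac{W_iW_j}{N}\,|z-z'|^2.\tag{3}$$

*Step 2: the saving at another vertex.* Deleting the edges from $l$ to a set $F$ of neighbors, and leaving weight $R$, lowers $B_l$ by
$$\sum_{i\in F}w_{li}|x_{li}-g_l|^2+\frac1R\Big|\sum_{i\in F}w_{li}(x_{li}-g_l)\Big|^2 .$$
If $R=0$, the last numerator vanishes and the term is omitted. We use the same convention below.

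If $l\notin e$ is adjacent to $i$ but not to $j$, this gives $\Delta_l(e)=\rho_{li}$. If $l$ is adjacent to both, put $R_l=W_l-w_{li}-w_{lj}$. Expanding the square gives $\Delta_l(e)=\rho_{li}+\rho_{lj}-w_{li}w_{lj}\delta_l$, where
$$\delta_l=W_{li}|z_{li}|^2+W_{lj}|z_{lj}|^2-\frac{W_{li}W_{lj}}{R_l}|z_{li}+z_{lj}|^2 .$$

Now sum over $e$ with weights $w_e$. Each $\rho_{li}$ is saved with total weight $W_{il}$, which is exactly the weight with which it is spent in (3). Hence
$$\sum_ew_e\Big(\sum_l\Delta_l(e)-M_e\Big)=\sum_e\sigma_e-\sum_{\text{triangles }ijl}\Pi\,(\delta_i+\delta_j+\delta_l).\tag{4}$$
Here $\Pi=w_{ij}w_{jl}w_{li}$, and each $\delta$ is computed in the triangle concerned. If there are no triangles, this proves (2).

*Step 3: dividing the surplus among triangles.* In a triangle $ijl$, put $\pi_{ij}=w_{il}/W_{ij}$. Over the triangles containing a fixed edge $ij$, each of $\pi_{ij}$ and $\pi_{ji}$ sums to at most 1. The function $\pi\pi'/(\pi/W_i+\pi'/W_j)$ is increasing, concave and homogeneous of degree one, and hence superadditive. Using also $N\le W_i+W_j$, we get
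$$\sigma_{ij}\ge\sum_{\text{triangles }ijl}\Pi\,\frac{|z_{ij}-z_{ji}|^2}{\pi_{ij}/W_i+\pi_{ji}/W_j}.$$

Next consider $\sum_ew_e\Delta_l(e)$ for $l\in T$. The edges containing $l$ contribute
$$W_lB_l=\sum_{i<j}w_{li}w_{lj}|x_{li}-x_{lj}|^2 .$$
For a triangle $ijl$, write $w_l=w_{ij}$ and $u_l=w_{li}+w_{lj}$. Deleting two points saves at least their cost about their own mean, so the edge $ij$ contributes at least $\Pi|x_{li}-x_{lj}|^2/u_l$.

By (4), it now suffices to prove for each triangle that
$$\sum_{\text{edges }ij}\frac{|z_{ij}-z_{ji}|^2}{\pi_{ij}/W_i+\pi_{ji}/W_j}-\sum_l\delta_l+\gamma\sum_l\Big(\frac1{w_l}+\frac1{u_l}\Big)|x_{li}-x_{lj}|^2\ge0.\tag{5}$$

*Step 4: one triangle.* Number its vertices modulo 3, and write $i=l+1$, $j=l-1$. Rescaling all weights, we may assume $w_1+w_2+w_3=1$, so that $u_l=1-w_l$. Put
$$U_l=W_{li}+W_{lj}=u_l+2R_l,\qquad t_l=(x_{li}-x_{lj})/U_l .$$
Then $z_{li}-t_l=W_{lj}(z_{li}+z_{lj})/U_l$ and $z_{lj}+t_l=W_{li}(z_{li}+z_{lj})/U_l$. Since $1-\pi_{li}=R_l/W_{li}$ and $U_l-R_l=W_l$, substitution gives
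$$-\delta_l=\frac{|z_{li}-t_l|^2}{(1-\pi_{li})/W_l}+\frac{|z_{lj}+t_l|^2}{(1-\pi_{lj})/W_l}-U_l|t_l|^2 .$$

Apply the Cauchy–Schwarz inequality along each edge, using
$$t_l+t_i=(t_l-z_{li})+(z_{li}-z_{il})+(z_{il}+t_i).$$
The three denominators add up to $1/W_l+1/W_i\le1/u_l+1/u_i$. So, with $h_l=1/u_i+1/u_j$, the left side of (5) is at least
$$\sum_l\frac{|t_i+t_j|^2}{h_l}+\sum_l\Big(\frac{\gamma U_l^2}{w_lu_l}-U_l\Big)|t_l|^2 .\tag{6}$$
The first sum equals
$$\frac{|h_1t_1+h_2t_2+h_3t_3|^2}{h_1h_2h_3}+\sum_l\frac{h_i+h_j-h_l}{h_ih_j}|t_l|^2 .$$
Since $u_1+u_2+u_3=2$ and $u_iu_j\ge w_l$,
$$\frac{h_i+h_j-h_l}{h_ih_j}=\frac{2u_lu_iu_j}{2u_l+u_iu_j}\ge\frac{2u_lw_l}{2-w_l}.$$

Put $\tau_l=w_lu_l/U_l$, so that $0<\tau_l\le w_l$. Then (6) is at least
$$\sum_lU_l|t_l|^2\Big(\frac{2\tau_l}{2-\tau_l}+\frac\gamma{\tau_l}-1\Big).$$
Each bracket is nonnegative, because
$$\tau\Big(1-\frac{2\tau}{2-\tau}\Big)=10-3(2-\tau)-\frac8{2-\tau}\le10-4\sqrt6=\gamma .$$
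This proves (5), and hence (2). ■

Given a codebook $C$, let $V_i=\{x:I(x)=i\}$ be its cells. Its *antipodal graph* joins $i\ne j$ when $P(X\in V_i,\,-X\in V_j)>0$. Let $D_\triangle(C)$ be the part of $D(C)$ contributed by the cells that lie on triangles of this graph.

**Theorem 3.** *For squared Euclidean error, a symmetric source with finite second moment, and any codebook $C$ with $k$ points, there is a symmetric codebook $S$ with at most $k$ points such that*
$$D(S)\le2D(C)+2\gamma D_\triangle(C).$$
*In particular, $D^s(k)\le(22-8\sqrt6)\,D^*(k)$, where $22-8\sqrt6<2.41$.*

*Proof.* Take $S_0$ and $\Omega$ as at the start of the proof of Theorem 1. The cells are now convex, so all loops lie in $V_v$. Hence $\mathrm{dist}(x,S_0)^2\le b(x)$ outside $\Omega$. The distortion on the complement of $\Omega$ therefore at most doubles.

Let $\Omega_{ij}=\Omega\cap V_i\cap(-V_j)=-\Omega_{ji}$. When it has positive probability, call that probability $w_{ij}$ and call its centroid $x_{ij}$. Put
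$$Z=\sum_{i,j}E\big[\,|X-x_{ij}|^2;\ X\in\Omega_{ij}\big].$$
The distortion of $C$ on $\Omega$ is at least $Z+\sum_iB_i$, and $B_i$ is at most the contribution of $V_i$ to $D(C)$.

Apply Lemma 1, with $m=k$ if $k$ is odd and $m=k-1$ if $k$ is even. Assign all of $\Omega_{ij}$ to the new codeword nearest to $x_{ij}$. The resulting distortion on $\Omega$ is at most $Z+2\sum_iB_i+2\gamma D_\triangle(C)$. Including $S_0$, we have used at most $k$ codewords. ■

**Corollary 1.** *For squared Euclidean error, the supremum of $D^s(k)/D^*(k)$ over symmetric sources in $\mathbf R^n$ is exactly 2 if $n=1$ and $k\ge2$, or if $n$ is arbitrary and $k\in\{2,3\}$.*

*Proof.* Theorem 2 gives the lower bound. For $k=2$ there are no triangles, so Theorem 3 gives the upper bound.

For $n=1$, a triangle would have to consist of $V_v$, a cell $V_i$ to its right, and a cell $V_j$ to its left. Take $x\in V_i\cap(-V_v)$ and $x'\in V_v\cap(-V_j)$. Then $x'<x$ and $-x'<-x$, a contradiction. So again there are no triangles.

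It remains to treat $k=3$ when the graph is a triangle. In the notation of the two preceding proofs, put $y_1=x_{23}$, $y_2=x_{31}$ and $y_3=x_{12}$. Then $|y_i+y_j|^2=B_l(1/w_i+1/w_j)$ for $\{i,j,l\}=\{1,2,3\}$, and so
$$\sum_l|y_l|^2\le\sum_l|y_l|^2+|y_1+y_2+y_3|^2=\sum_{i<j}|y_i+y_j|^2=\sum_l\frac{B_i+B_j}{w_l}.$$
Thus $w_l|y_l|^2\le B_i+B_j$ for some $l$. The codebook $\{0,\pm g_l\}$ then serves the three edges at total cost at most $B_1+B_2+B_3$. We conclude as in Theorem 3. ■

**Remarks.**

- The lower bound of Theorem 2 also holds for sources with densities. Adding independent symmetric noise changes $D(C)^{1/r}$ by at most the $L^r$ norm of the noise, uniformly in $C$.

- Theorem 1 is sharp as $r\to\infty$, already in the Euclidean plane. Let $X$ be uniform on a regular $2k$-gon of radius 1, with $k\ge3$ odd. Then $D^*(k)\le\sin^r(\pi/2k)$. A symmetric codebook either serves a vertex from the origin or serves three vertices from one codeword. So $D^s(k)\ge\sin^r(\pi/k)/(2k)$. Let $r\to\infty$ and then $k\to\infty$.

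- We expect that the constant is 2 for all $n$ and $k\ge2$, but we have not proved it. Lemma 1 alone cannot give this. For the regular hexagon, three free codewords achieve $1/4$, while one antipodal pair achieves only $5/9$. Adding the origin lowers the latter to $1/2$.

## 3 Variable-rate symmetric quantizers

A quantizer is now a measurable map $Q$ with finitely many values, and it is symmetric if $Q(-x)=-Q(x)$. As in [MGG05], the objective is the Lagrangian
$$D_\lambda(Q)=E\|X-Q(X)\|^r+\lambda H(Q),$$
where $\lambda>0$ and $H(Q)$ is the entropy of $Q(X)$, here in nats.

To symmetrize $Q$, we choose which of $x$ and $-x$ keeps its codeword. This is close to the minimum entropy orientation problem, for which Cardinal, Fiorini and Joret [CFJ08] give a one-bit guarantee. We make the choice by random priorities, in the spirit of [KT02, LE18].

**Theorem 4.** *Let $X$ be symmetric, with finite $r$th moment and $P(X=0)=0$. Given a quantizer $Q$, let $p_0$ be the total probability of its cells $V$ with $P(X\in V,\,-X\in V)>0$. Then some symmetric quantizer $S$ satisfies*
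$$D_\lambda(S)\le D_\lambda(Q)+\lambda\Big(\frac{1-p_0}2+p_0\ln2\Big).$$

*Proof.* Give the cells $V_1,V_2,\dots$ independent priorities $U_i$, uniform on $[0,1]$. Of the two points $\pm x$, the one in the cell of higher priority *leads*. If they share a cell, a single fair coin decides whether the lexicographically larger or smaller point leads. For $x\neq0$, put $S(x)=Q(x)$ if $x$ leads and $S(x)=-Q(-x)$ otherwise. Put $S(0)=0$.

This quantizer is symmetric. Every $x\ne0$ leads with probability $1/2$, so its expected distortion is that of $Q$.

Let $p_i=P(V_i)$, and define $m_i$ by $P(X\in V_i,\ X\text{ leads})=p_im_i/2$. Then $Em_i=1$. The value $S(X)$ is determined by the cell of the leader and a sign. Therefore
$$EH(S)\le H(Q)+\ln2-\sum_{i\ge1}p_i\,E[m_i\ln m_i].$$
By Jensen's inequality, $E[m_i\ln m_i]\ge0$. If $V_i$ is not counted in $p_0$, then $E[m_i\mid U_i]=2U_i$, and so
$$E[m_i\ln m_i]\ge\int_0^12u\ln(2u)\,du=\ln2-\tfrac12 .$$
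The bound thus holds in expectation, and hence for some outcome. ■

To show that half a nat is necessary, we must also rule out symmetric quantizers with entirely new cells and codewords. We use the following lemma. For a probability vector $\mu\in\mathbf R^k$, write $d(\mu)=\ln k-H(\mu)$. Put $\xi=(\ln k)^{-1/2}$. Call $\mu$ *spread* if $\max_i\mu_i\le\xi$, and *concentrated* if $\max_i\mu_i\ge1-\xi$.

**Lemma 2.** *Let $L=\ln k-c$, with $c\ge0$ fixed. As $k\to\infty$, the following hold uniformly in $\mu$.*

- *If $\mu$ is spread, then $L|\mu|^2\le o(1)\,(1+d(\mu))$.*
- *If $\mu$ is concentrated, then $L|\mu|^2\le L-H(\mu)+o(1)$.*
- *If $\mu$ is neither, then $d(\mu)-L|\mu|^2\to\infty$.*

*In particular, $L|\mu|^2-d(\mu)\le o(1)$ in all cases.*

*Proof.* Let $M=\max_i\mu_i$, and let $\beta$ be the total mass of the entries that are at least $(\ln k)^{-2}$. Applying the log-sum inequality to the other entries gives the first of the bounds
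$$d(\mu)\ge\beta(\ln k-2\ln\ln k)-1,\qquad |\mu|^2\le\beta M+(\ln k)^{-2}.$$
The second is immediate. Together they prove the first claim. In the third case $\beta\ge M$, so for large $k$ they give
$$d(\mu)-L|\mu|^2\ge\tfrac12M(1-M)\ln k-2\to\infty .$$

In the second case, let $\eta=1-M$. Then $H(\mu)\le\eta\ln(ek/\eta)$, while $L(1-|\mu|^2)\ge2L\eta(1-\eta)\ge\frac32\eta\ln k$ for large $k$. The difference is at most $\eta\ln(e/(\eta\sqrt k))\le k^{-1/2}$. ■

**Theorem 5.** *Consider squared Euclidean error. For every $\lambda>0$ and $\varepsilon>0$, there are a finitely supported symmetric source in some $\mathbf R^n\setminus\{0\}$ and a quantizer $Q$ with $p_0=0$, such that every symmetric quantizer $S$ satisfies*
$$D_\lambda(S)\ge D_\lambda(Q)+\lambda\big(\tfrac12-\varepsilon\big).$$

*Proof.* By scaling, take $\lambda=1$. Fix $K\ge2$ and an odd integer $m>256$. Put
$$A=m^{3/4},\qquad \kappa=3A/m<1,\qquad L=\ln k-A-K,$$
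where $k$ is a large multiple of $2^m$. Terms $o(1)$ refer to $k\to\infty$ with $K$ and $m$ fixed, and are uniform over quantizers.

*Step 1: the source.* Let $u_1,\dots,u_k$ take each value in $\{\pm m^{-1/2}\}^m$ equally often. Let $(I,J)$ be uniform on the $k^2/2$ ordered pairs with $u_I^Tu_J<0$. With $e_i$ the standard basis of $\mathbf R^k$, define
$$X=\big(\sqrt L\,(e_I-e_J),\ \sqrt A\,(u_I-u_J)\big),\qquad Q(X)=\big(\sqrt L\,e_I,\ \sqrt A\,u_I\big),\qquad Y=-2A\,u_I^Tu_J>0 .$$
Negating $X$ exchanges $I$ and $J$, so $X$ is symmetric and $p_0=0$. Define the gain of a quantizer by $G(S)=E|X|^2-D_1(S)$. Direct calculation gives $G(Q)=EY-K$.

There is a number $\delta$, independent of $k$ and tending to 0 as $m\to\infty$, such that
$$P(Y<2K)\le\delta,\qquad P(I\in F,\,J\in F)\ge(|F|/k)^2-\delta\quad\text{for all }F.\tag{7}$$
The first bound follows from the central limit theorem, since $A/\sqrt m\to\infty$.

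For the second, let $\varphi(u)$ be the fraction of the indices with $u_i=u$ that belong to $F$. The probability equals $(|F|/k)^2-E[\varphi(u)\varphi(u')\,\mathrm{sign}(u^Tu')]$, where $u$ and $u'$ are independent and uniform. The eigenvalues of this kernel are the Fourier coefficients of the majority function. Each is bounded in absolute value by the probability that $m-1$ random signs sum to zero, which tends to 0.

*Step 2: one cell.* Let $S$ be symmetric. Replacing codewords by centroids shows that
$$G(S)\le\sum_VP(V)\Lambda(V),\qquad \Lambda(V)=|E_VX|^2+\ln P(V),$$
where $V$ runs over the cells and $E_V$ denotes expectation given $V$.

Let $\mu,\nu$ be the laws of $I,J$ given $V$, and put $\bar u=E_Vu_I$, $\bar v=E_Vu_J$. Then
$$|E_VX|^2\le L|\mu|^2+L|\nu|^2+A|\bar u-\bar v|^2,$$
$$d(\mu)+d(\nu)\le\ln\frac2{P(V)},\qquad |\bar u|^2\le\frac{2d(\mu)}m,\qquad|\bar v|^2\le\frac{2d(\nu)}m .\tag{8}$$
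The first inequality in (8) is subadditivity of entropy. The others follow from data processing, subadditivity over the $m$ coordinates, and Pinsker's inequality.

Call $V$ a *row cell* if $\mu$ is concentrated and $\nu$ is spread, and a *column cell* if the reverse holds. For the remaining cells and large $k$, Lemma 2 and (8) give the following bounds.

- If one of the laws is neither spread nor concentrated, then $\Lambda(V)\to-\infty$.
- If both are spread, then $\Lambda(V)\le1$, because $4A/m<1$.
- If both are concentrated, then $\Lambda(V)\le E_VY-2K+1$, because $A|\bar u-\bar v|^2\le2A+E_VY$.

In all three cases,
$$\Lambda(V)\le E_V\max(Y,2K)-2K+1.\tag{9}$$

Now let $V$ be a row cell, and put $\alpha_V=kP(V)$. Given $V$, the vector $u_I$ is constant with probability at least $1-\xi$. Hence
$$A|\bar u-\bar v|^2\le A+E_VY+A|\bar v|^2+o(1).$$
Lemma 2 and (8) give
$$L|\nu|^2+A|\bar v|^2\le\kappa\,d(\nu)+o(1),\qquad d(\nu)\le\ln(2/\alpha_V)+H(\mu).$$
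Combining these with $L|\mu|^2\le L-H(\mu)+o(1)$, we obtain
$$\Lambda(V)\le E_VY-K+(1-\kappa)\ln\alpha_V+\kappa+o(1).\tag{10}$$

Since $S$ is symmetric, negation exchanges row cells and column cells. Let $z$ be the total probability of the other cells. Summing (9) and (10), and using (7), gives
$$G(S)-G(Q)\le2(1-\kappa)\sum_{\text{row cells}}P(V)\ln\alpha_V-(K-1)z+2K\delta+\kappa+o(1).\tag{11}$$

*Step 3: the effect of symmetry.* Let $O$ be the set of pairs $(i,j)$ that lie in a row cell whose law $\mu$ is concentrated at $i$. The reversed pair then lies in a column cell. So $O$ never contains both $(i,j)$ and $(j,i)$.

Put $a_i=kP(I=i,\,(I,J)\in O)\in[0,1]$. A row cell concentrated at $i$ has $\alpha_V\le a_i/(1-\xi)$, and these cells have total probability at least $a_i/k$. Therefore
$$\sum_{\text{row cells}}P(V)\ln\alpha_V\le\frac1k\sum_ia_i\ln a_i+o(1),\qquad \frac1k\sum_ia_i\ge\frac{1-z-\xi}2 .\tag{12}$$

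For a set $F$ of $tk$ indices, $O$ contains at most half of the pairs of the source inside $F\times F$. By (7), $k^{-1}\sum_{i\in F}a_i\le t-t^2/2+\delta/2$. Taking $F=\{i:a_i>\theta\}$ and maximizing over $t$ gives
$$\frac1k\sum_i(a_i-\theta)_+\le\frac{(1-\theta)^2+\delta}2,\qquad 0\le\theta\le1 .$$

For $0\le a\le1$ we have the identity
$$-a\ln a=\int_0^1\frac{(1-\theta)a-(a-\theta)_+}{\theta}\,d\theta ,$$
whose integrand is nonnegative. Keep only $\theta\ge e^{1-K}$ and average over $i$. The last two estimates give
$$-\frac2k\sum_ia_i\ln a_i\ge\frac{(1-e^{1-K})^2}2-(K-1)(z+\xi+\delta).$$

Substituting into (11) and (12), the terms in $z$ have a nonpositive sum, and we get
$$D_1(S)-D_1(Q)=G(Q)-G(S)\ge\frac{(1-\kappa)(1-e^{1-K})^2}2-3K\delta-\kappa-o(1).$$
Choose first $K$, then $m$, and then $k$ large enough. ■

**Remarks.**

- If the cells of $Q$ are convex, only the cell containing the origin can contain an antipodal pair. Then $p_0$ is at most the probability of that one cell.

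- With no condition on $p_0$, Theorems 4 and 5 place the worst-case cost for squared error between $1/2$ and $\ln2$ nats, that is, between 0.72 bit and one bit. We do not determine it in that generality.
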